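\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\def\E{\mathbb E}
\def\Pp{\mathbb P}
\def\n{\mathbf n}

\begin{document}

\title{Strict comparison of balanced, biased and regular random $K$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare random $K$-SAT ensembles with prescribed degrees, for every $K\ge3$ and all degree distributions with a finite fourth moment. At fixed degrees, a more even split between the two signs of each variable makes satisfiability strictly harder. When the signs are independent and unbiased, the regular degree distribution is strictly the easiest one with a given mean. It follows that, for Poisson or regular degrees, the lower and upper satisfiability thresholds increase strictly with the bias and are smallest for balanced signs. The usual random $K$-SAT threshold lies strictly between the thresholds of balanced Poisson formulas and those of unbiased regular formulas. The proof shows that the cost of adding a variable to a random formula is an average of the corresponding expression on a tree, taken at complex values of its parameter.
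\end{abstract}
\maketitle

A random $K$-SAT formula is a conjunction of $M=\alpha N$ clauses, each a disjunction of $K$ literals on $N$ Boolean variables. In the usual ensemble the variables and their signs are drawn uniformly, so the degree of a variable is asymptotically Poisson. Satisfiability is then lost at a sharp threshold $\alpha_K$. This was proved for $K=2$ in \cite{cr}, for large $K$ in \cite{dss}, and for all $K$ by Carenini \cite{car}, with another proof in \cite{oai}. Achlioptas and Vorobyev \cite{av} have shown that $\alpha_K$ equals the survey propagation prediction \cite{mmz} for all $K\ge3$. In particular $\alpha_3=4.26678\ldots$

Much less is known when the degrees or the signs are constrained. For $K=2$ satisfiability is decided by $\sum_va_vb_v$, where $v$ has $a_v$ positive and $b_v$ negative occurrences \cite{cfs}. For $K\ge3$, regular formulas with balanced signs have been studied by algorithms and moment bounds \cite{bdis,rathi} and by the cavity method \cite{cz}. Their threshold is known for large $K$ \cite{cop}, where it lies below $\alpha_K$. The closest earlier comparison at fixed $K$ is due to Larsson and Markstr\"om \cite{lm}. By changing the occurrences of one variable at a time, they showed that in the Poisson ensemble a negation probability $p$ near $1/2$ raises the threshold by $\Theta((p-1/2)^2)$. Vorobyev \cite{vor} used another comparison of this kind to show that polarising the clauses does not move the threshold.

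Sumedha, Krishnamurthy and Sahoo \cite{sks} solved the balanced and biased problems on a tree, and simulated them on random graphs for $K=3,4$. They concluded that the two kinds of uniformity act in opposite directions: even signs lower the threshold, while even degrees raise it.

In this paper we prove both effects on random graphs, for every $K\ge3$ and all degree distributions with a finite fourth moment. Theorem \ref{t:signs} says that, at fixed degrees, more balanced signs are strictly harder to satisfy. Theorem \ref{t:deg} says that, with independent unbiased signs, the regular degree distribution is strictly easier than every other one with the same mean. For the lower and upper thresholds $\alpha^-\le\alpha^+$ defined below, these results give
\begin{equation}\label{main}
\alpha^+(\text{Poisson, balanced})<\alpha_K<\alpha^-(\text{regular, unbiased}).
\end{equation}
For exactly balanced signs, hence even degrees, we obtain a non-strict comparison of degree distributions (Theorem \ref{t:bal}). Throughout, ``harder'' refers to satisfiability and not to running time.

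The starting point is the tree calculation of \cite{sks}. There a variable with literal degrees $a,b$ produces a contradiction with probability $(1-F^a)(1-F^b)$, for some $F\in[0,1]$. We show that on a random graph the corresponding quantity is an average of $(1-z^a)(1-\bar z^b)/|1-z|^2$ over the complex unit disc. We cannot compute the averaging measure, but we can constrain it enough to compare ensembles. Among our tools, interpolation with prescribed degrees appears in \cite{salez}, and averaging over a small perturbation is in the spirit of stochastic stability \cite{ac}. The passage from a negative definite kernel to a measure is classical \cite{bcr}. The exchange of short clauses for full ones in Lemma \ref{l:start} adapts an argument of \cite{fri,car,oai,pan}.

The paper is arranged as follows. Section \ref{s:model} defines the ensembles. Section \ref{s:cost} introduces the cost of a variable and shows that comparing costs is enough. Section \ref{s:signs} treats the signs and Section \ref{s:deg} the degrees. Section \ref{s:tree} returns to the tree and to survey propagation.

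\section{The model}\label{s:model}

Fix $K\ge3$. A variable of \emph{signed type} $(a,b)$ has $a$ positive and $b$ negative occurrences. A variable of \emph{fair type} $r$ has $r$ occurrences with independent uniform signs. The degree of a type $\tau$ is written $|\tau|$.

A \emph{count} $\n=(n_\tau)$ lists the number of variables of each type, with $\sum_\tau|\tau|n_\tau=KM$. The formula $\Phi(\n)$ is obtained by placing the occurrences in the $KM$ places of $M$ clauses, in uniformly random order. A variable may be repeated in a clause.

A \emph{law} $\mu$ is a distribution on signed types, or on fair types, with $0<\E_\mu|\tau|^4<\infty$. Its \emph{profile} is $\pi(\tau)=\mu(\tau)/\E_\mu|\tau|$. Profiles are compared in the norm $\|v\|=\sum_\tau|\tau|^4|v(\tau)|$, which ignores variables of degree zero.

Let $\mu,\mu'$ be both signed or both fair, with profiles $\pi,\pi'$. We call $\mu$ \emph{strictly harder} than $\mu'$, and write $\mu\prec\mu'$, if there is $\delta>0$ such that
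\[
\Pp(\Phi(\n)\text{ is satisfiable})\le\Pp(\Phi(\n')\text{ is satisfiable})+o(1)
\]
as $M\to\infty$, uniformly over counts of that kind with $M$ and $M'$ clauses satisfying
\begin{equation}\label{close}
\Big\|\frac{\n}{KM}-\pi\Big\|\le\delta,\qquad
\Big\|\frac{\n'}{KM'}-\pi'\Big\|\le\delta,\qquad
M^{19/20}\le M'-M\le2M^{19/20}.
\end{equation}
The strictness lies in $\delta$: the inequality survives any sufficiently small linear change of either formula.

An \emph{ensemble} gives, for each $\alpha>0$ and $N$, a random count with $\lfloor\alpha N\rfloor$ clauses. We require $\n/KM$ to converge in probability to the profile of a law $\mu_\alpha$, and this profile to be continuous in $\alpha$.

The main examples are those of \cite{sks}. The degrees are \emph{Poisson} (each occurrence picks a uniform variable) or \emph{regular} (degrees differ by at most one). The signs are \emph{$p$-biased} (each occurrence is negated independently with probability $p$) or \emph{balanced} ($|a-b|\le1$ for every variable).

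Let $\alpha^-$ be the supremum of the $\alpha$ such that the formula is satisfiable with high probability (whp) at every density below $\alpha$. Let $\alpha^+$ be the infimum of the $\alpha$ such that it is unsatisfiable whp at every density above $\alpha$. We neither assume nor prove that $\alpha^-=\alpha^+$ in general.

\begin{lemma}\label{l:thr}
Let $\alpha_0\ge0$. Suppose that two ensembles satisfy $\mu_\alpha\prec\mu'_\alpha$ for all positive $\alpha\ge\alpha_0$, and that the second is always satisfiable for $\alpha<\alpha_0$. Then $\alpha^-\le\alpha'^-$ and $\alpha^+\le\alpha'^+$. Each inequality is strict if its two sides are positive and finite.
\end{lemma}

\begin{pf}
Each positive $\alpha\ge\alpha_0$ lies in an open interval such that the first two conditions of \eqref{close} hold whp for any two densities in it. Given either of the two sizes, the other can be chosen to meet the third condition. So if the first ensemble is satisfiable whp somewhere in the interval, the second is so throughout it. If the second is unsatisfiable whp somewhere, the first is so throughout. Apply the first statement at every $\alpha\le\alpha^-$ and the second at every $\alpha\ge\alpha'^+$.
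\end{pf}

\section{The cost of a variable}\label{s:cost}

\subsection{Relations on a finite random graph}

Put $W=\lceil M^{11/20}\rceil$. Errors of order $W^{-2}$ will be negligible, because $MW^{-2}\to0$.

A \emph{system} consists of variables of given types and $U$ \emph{loose} occurrences, which belong to no variable. Together they fill $M'$ clauses in uniformly random order, with $M'$ as in \eqref{close}. For a set $S$ of loose occurrences, let $g(S)$ be the indicator that the formula is satisfiable when those in $S$ are false and the other loose ones are true. The random function $g$ is decreasing, and its law is invariant under permutations of the loose occurrences.

We randomise the number $t$ of false ones. Let $t$ be $T$ plus the sum of two independent uniform elements of $\{0,\dots,W-1\}$. Here $W\le T\le C_0W$ for a fixed constant $C_0$, and we require $U\ge T+3W$. The law $w$ of $t$ satisfies $w_t\le1/W$ and $|w_{t+1}-w_t|\le W^{-2}$. Hence, if $x_t\ge0$ and $\sum_tx_t\le C$,
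\begin{equation}\label{shift}
\sum_tw_tx_t\le\frac CW,\qquad
\Big|\sum_tw_tx_{t+s}-\sum_tw_tx_t\Big|\le\frac{C|s|}{W^2}.
\end{equation}
A \emph{background} is a random system, independent of $t$. It is \emph{fair} if all its variables are.

Take disjoint sets $S,A,B$ of loose occurrences, of sizes $t,a,b$, and two further loose occurrences $e,f$. Let $E(A,e)$ be the event that $g(S\cup A)=1$ and $g(S\cup A\cup\{e\})=0$. Define
\begin{align*}
\ell_t(a,b)&=\Pp\big(g(S)=1,\ g(S\cup A)=g(S\cup B)=0\big),\\
H_t(a,b)&=\Pp\big(E(A,e),\ g(S\cup B)=0\big),\\
k_t(a,b)&=\Pp\big(E(A,e)\cap E(B,f)\big),\\
\gamma_t(a,b)&=\tfrac12\Pp\big(g(S\cup A)\ne g(S\cup B)\big).
\end{align*}
With $p_t=\E g(S)$, each of these is bounded by a sum of at most $a+b+1$ differences $p_{t+i}-p_{t+i+1}$. Its sum over $t$ is therefore at most $a+b+1$, and \eqref{shift} applies. Dropping the subscript means averaging over $t$ and over the background. We write $\kappa=k(0,0)$.

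Suppose that $a+b$ true loose occurrences are joined into a new variable of type $(a,b)$. The probability of satisfiability then falls by exactly $\ell(a,b)$, which we call the \emph{cost} of the type. A fair type has cost $\ell(r)=2^{-r}\sum_a\binom ra\ell(a,r-a)$. Making occurrences false one at a time gives
\begin{equation}\label{tele}
\ell_t(a,b)=\sum_{i<a}H_t(i,b),\qquad H_t(a,b)=\sum_{j<b}k_t(a,j).
\end{equation}

\begin{lemma}\label{l:mono}
In every background:

(a) $\ell(a,b)\le ab\,\kappa+(a+b)^3W^{-2}$ whenever $a+b\le W$;

(b) $\ell(a,b)-\ell(a+1,b-1)\ge k(b-1,b-1)-O(W^{-2})$ for fixed $a\ge b\ge1$.
\end{lemma}

\begin{pf}
Moving an element of $A$ into $S$ leaves $E(A,e)$ unchanged and cannot increase $g(S\cup B)$. Thus
\begin{equation}\label{move}
H_t(a+1,b)\le H_{t+1}(a,b).
\end{equation}
By \eqref{tele} this gives $\ell_t(a,b)\le\sum_{i<a}\ell_{t+i}(1,b)$. The same step in the second argument gives $\ell_t(a,b)\le\sum_{i<a,\,j<b}k_{t+i+j}(0,0)$. Part (a) follows from \eqref{shift}.

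The difference in (b) equals $H(b-1,a)-H(a,b-1)$. By \eqref{tele}, the first term is at least $H(b-1,b-1)+k(b-1,b-1)$. By \eqref{move} and \eqref{shift}, the second is at most $H(b-1,b-1)+O(W^{-2})$.
\end{pf}

Define a linear functional on complex polynomials in $z,\bar z$ by
\[
\Lambda(z^a\bar z^b)=-\gamma(a,b).
\]
Apply $XY=\frac12(X^2+Y^2-(X-Y)^2)$ to $X=g(S)-g(S\cup A)$ and $Y=g(S)-g(S\cup B)$. This gives $\ell(a,b)=\gamma(a,0)+\gamma(0,b)-\gamma(a,b)$, that is,
\begin{equation}\label{lam}
\ell(a,b)=\Lambda\big((1-z^a)(1-\bar z^b)\big),\qquad
k(a,b)=\Lambda\big(z^a\bar z^b|1-z|^2\big).
\end{equation}
Let $I$ be the ideal of polynomials that vanish at $z=\bar z=1$.

\begin{lemma}\label{l:pos}
For fixed $a\ge0$ and $P\in I$, uniformly over backgrounds,
\[
\Lambda\big(z^a(1-z)^2\big)=O(W^{-2}),\qquad\Lambda(|P|^2)\ge-O(W^{-2}).
\]
\end{lemma}

\begin{pf}
We have $\gamma_t(a,0)=\sum_{i<a}\gamma_{t+i}(1,0)$. So $\gamma(a,0)=a\gamma(1,0)+O(W^{-2})$, which is the first claim.

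Write $P=\sum c_{ab}z^a\bar z^b$, where $\sum c_{ab}=0$. Obtain $S^{ab}$ from $S$ by adding $a$ random non-members and removing $b$ random members. Let $\tilde S^{ab}$ denote independent copies. Since the coefficients sum to zero,
\[
0\le\E\Big|\sum c_{ab}\,\E\big[g(S^{ab})\mid g\big]\Big|^2
=-\frac12\sum c_{ab}\bar c_{a'b'}\,\Pp\big(g(S^{ab})\ne g(\tilde S^{a'b'})\big).
\]
If the two modifications touch disjoint occurrences, the conditional probability of disagreement is $2\gamma_{t-b-b'}(a+b',b+a')$.

Both $S$ and its complement have at least $W$ elements, so the modifications overlap with probability $O(1/W)$. In that case the conditional probability is $2\gamma_{t-s}(a'',b'')$ with $s,a'',b''$ bounded. Average over $t$ and use both parts of \eqref{shift}. The right side becomes $\Lambda(|P|^2)+O(W^{-2})$.
\end{pf}

\subsection{The limiting cost}

Consider a sequence of backgrounds with $\kappa W^2\to\infty$. By Lemma \ref{l:mono}(a), all the ratios $k(a,b)/\kappa$ converge along a subsequence. We call the result a \emph{limiting cost}, and call it fair if the backgrounds are fair.

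The ideal $I^2$ is generated by $|1-z|^2$, $(1-z)^2$ and $(1-\bar z)^2$. Moreover $z^a\bar z^b(1-z)^2$ differs from $z^a(1-z)^2$ by a multiple of $|1-z|^2$. By Lemma \ref{l:pos}, $\Lambda/\kappa$ therefore converges on $I^2$. We keep the letters $k,\ell,\Lambda$ for the normalised limits. They satisfy \eqref{lam} and $k(0,0)=1$, and also
\begin{gather}
0\le\ell(a,b)\le ab,\qquad
\ell(a,b)-\ell(a+1,b-1)\ge k(b-1,b-1)\quad(a\ge b\ge1),\label{A1}\\
\Lambda(|P|^2)\ge0\quad(P\in I),\qquad
\Lambda\big(z^a(1-z)^2\big)=0\quad(a\ge0).\label{A2}
\end{gather}

Give $I$ the semi-inner product $\langle P,P'\rangle=\Lambda(P\bar P')$. Multiplication by $z$ has multiplication by $\bar z$ as its adjoint. By Cauchy--Schwarz, the sequence $\Lambda(|z|^{2j}|P|^2)$ is log-convex in $j$. It grows at most polynomially, because $P$ is a combination of multiples of $1-z$ and $1-\bar z$, and $k(j,j)\le(j+1)^2$. Hence it is nonincreasing. Multiplication by $z$ thus extends to a normal contraction of the associated Hilbert space.

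Write $z=x+iy$ and $u=1-x$. Let $\sigma$ and $\rho$ be the spectral measures of the vectors $1-z$ and $u$. They live on the closed unit disc, and for every polynomial $P$,
\begin{equation}\label{spec}
\int P\,d\sigma=\Lambda(P|1-z|^2),\qquad\int P\,d\rho=\Lambda(Pu^2).
\end{equation}
The difference $\sigma-\rho$ is the spectral measure of $y$. Also $\Lambda(u^2-y^2)=0$ by \eqref{A2}. Therefore
\begin{equation}\label{mass}
\rho\le\sigma,\qquad\int d\sigma=1,\qquad\int d\rho=\Lambda(y^2)=\tfrac12.
\end{equation}

\subsection{Comparison of two ensembles}

We first show that the false occurrences can be introduced at no loss. This is the step that fails for $K=2$.

\begin{lemma}\label{l:start}
Add $O(W)$ false and $J$ true loose occurrences to a count $\n$ with $M$ clauses, keeping the total divisible by $K$. If $M^{19/20}\le J=o(M)$, the resulting formula is satisfiable with probability at least $\Pp(\Phi(\n)\text{ is satisfiable})-o(1)$.
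\end{lemma}

\begin{pf}
Condition on the signs and on the places of the loose occurrences. By Markov's inequality, the following hold whp. No clause has three false loose occurrences, and at most $M^{3/20}$ clauses have two. All but $o(J)$ of the true ones are the only loose occurrence in their clause.

Discard the clauses with a true loose occurrence, and then delete the false ones. The remaining clauses have lengths $K$, $K-1$ and $K-2$. They are filled by sampling without replacement from the $KM$ occurrences of $\n$, and at least $J$ of these are unused.

Replace the short clauses, one at a time, by $R=\lceil M^{3/8}\rceil$ clauses of length $K$ each. There are enough occurrences, since $RW=o(J)$. We claim that replacing a clause of length $j$ raises the probability of satisfiability by at most $O(R^{-j/(K-j)})$.

Condition on all other clauses, which we may assume satisfiable. At least $KR$ occurrences are not used in them. Let $Q$ be the fraction of these that are false in every solution, and let $h_i\le Q^i$ be the probability that $i$ sampled occurrences all have this property. The short clause destroys satisfiability with probability $h_j$. The full clauses do so with probability at least $1-e^{-Rh_K}$, because sampling without replacement is negatively associated \cite{jp}.

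If $Q\le4R^{-1/(K-j)}$, the claim follows from $h_j\le Q^j$. Otherwise $h_K\ge h_j(Q/2)^{K-j}\ge2h_j/R$. For $h_j\le1/2$ this gives $1-e^{-Rh_K}\ge h_j$. For $h_j>1/2$ we have $h_K\ge4^{-K}$, and the error is exponentially small in $R$. This proves the claim.

The total error is $O(WR^{-2}+M^{3/20}R^{-1/2})=o(1)$. The final formula is distributed as a subformula of $\Phi(\n)$.
\end{pf}

\begin{proposition}\label{p:comp}
Let $\mu,\mu'$ be both signed or both fair. Suppose there is $c>0$ such that
\[
\sum_\tau\big(\pi(\tau)-\pi'(\tau)\big)\ell(\tau)\ge c
\]
for every limiting cost (every fair one, in the fair case). Then $\mu\prec\mu'$.
\end{proposition}

\begin{pf}
\emph{Constants.} Assume $c\le1$. Fix a type $\tau_0$ of degree $r_0\ge1$ with $\pi'(\tau_0)>0$. Choose $\eta>0$ with $\eta\|\pi\|\le c/16$, and put $\eta'=\min(\eta,c)/100$. Choose $\Delta\ge r_0$ with
\[
\sum_{|\tau|>\Delta}|\tau|^4\big(\pi(\tau)+\pi'(\tau)\big)\le\eta'.
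\]
Let $\mathcal T$ be the set of types with $1\le|\tau|\le\Delta$, and call variables of larger degree \emph{large}. Take $\delta$ smaller than $\eta'$, than $\pi'(\tau_0)/2$, and than every positive $\eta\pi(\tau)/2$ with $\tau\in\mathcal T$. Put
\[
D=\sum_{\tau\in\mathcal T}|\tau|,\qquad G=2(D+3)W,\qquad T=Gr_0/2.
\]

The vector $v^*=(1-\eta)\pi-\pi'$ on $\mathcal T$ satisfies $\sum v^*\ell\ge7c/8$ for every limiting cost. Consequently there is $C$ such that
\begin{equation}\label{finite}
\sum_{\tau\in\mathcal T}v^*(\tau)\ell(\tau)\ge\tfrac34c\,\kappa-CW^{-2}
\end{equation}
in every background of the relevant kind. Indeed, counterexamples with $C\to\infty$ would have $\kappa W^2\to\infty$ by Lemma \ref{l:mono}(a), and a subsequence would give a contradicting limiting cost.

\emph{The path.} Let $\n,\n'$ satisfy \eqref{close} with $M$ large, and let $L=KM'$. For $\tau\in\mathcal T$ define
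\[
n^0_\tau=\lfloor(1-\eta)L\pi(\tau)\rfloor,\qquad
n^1_\tau=n'_\tau-G\,\mathbf 1_{\tau=\tau_0},\qquad
v=\frac{\n^0-\n^1}{L}.
\]
Our choices give $\n^0\le\n$, $\n^1\ge0$ and $\|v-v^*\|\le c/4$. Also $\n^0$ has at most $(1-\eta)L$ occurrences, and $\n^1$ has at least that many. Join the two by the path $\n(i)=\lfloor\n^0-iv\rfloor$, $0\le i\le L$.

Let $\xi_\tau$, $\tau\in\mathcal T$, be independent and uniform on $\{0,\dots,W-1\}$. We use backgrounds whose variables are $\n(i)+\xi$ together with some of the large variables of $\n'$. Each has at least $Gr_0-DW\ge T+3W$ loose occurrences. Let $\Psi$ be the probability of satisfiability when $t$ of them are false.

Move from $\n(i)$ to $\n(i+h)$ by $O(h)$ unit steps, making removals before additions. Each step changes $\Psi$ by the cost of the type concerned. It also changes the background by $1/W$ in total variation. By \eqref{shift}, the costs of types in $\mathcal T$ are $O(1/W)$ in every system, so a step changes them by $O(W^{-2})$.

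We may therefore evaluate all costs at the end of the stretch, with total error $O(h^2W^{-2})$. Each coordinate of $\n(i)-\n(i+h)$ is within $1$ of that of $hv$, and $\sum_{\mathcal T}|\tau|^2\le2\Delta^4$. By \eqref{finite} and Lemma \ref{l:mono}(a), $\Psi$ increases over the stretch by at least
\begin{equation}\label{gain}
\big(\tfrac12ch-2\Delta^4\big)\kappa-O(h^2W^{-2})\ge\tfrac14ch\,\kappa-O(h^2W^{-2}),
\end{equation}
provided $h\ge h_0=\lceil8\Delta^4/c\rceil$.

Give each large variable of $\n'$, of degree $r$, its own stretch of length $h_0+\lceil4r^2/c\rceil\le14r^4/c$. Insert the variable at the end of that stretch. Since $r=O(M^{1/4})$, its cost is at most $r^2\kappa+r^3W^{-2}$, and the main term is covered by \eqref{gain}.

These stretches have total length at most $(14/c)\,2\eta'L<L/2$. Cut the rest of the path into stretches of lengths between $h_0$ and $2h_0$. The fourth moment bound gives $\sum h^2+\sum r^3=O(L)$. Hence
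\[
\Psi_{\rm end}\ge\Psi_{\rm start}-O(LW^{-2})=\Psi_{\rm start}-o(1).
\]

\emph{The endpoints.} In $\Phi(\n')$, set $G$ variables of type $\tau_0$ to their majority values. This creates $Gr_0$ loose occurrences, at most $T$ of them false. Make more of them false until there are $t$, and join others into the variables counted by $\xi$. These operations can only destroy satisfiability, and they produce the final background. So $\Psi_{\rm end}\le\Pp(\Phi(\n')\text{ is satisfiable})$.

In the initial background, make all occurrences of the variables counted by $\xi$ false. Then join true loose occurrences into the variables of $\n-\n^0$, large ones included. Again satisfiability can only be destroyed, and Lemma \ref{l:start} applies to the result. So $\Psi_{\rm start}\ge\Pp(\Phi(\n)\text{ is satisfiable})-o(1)$.
\end{pf}

\section{Balanced and biased $K$-SAT}\label{s:signs}

\subsection{Changing the signs at fixed degrees}

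\begin{theorem}\label{t:signs}
Let $K\ge3$, and let $\mu,\mu'$ be signed laws with finite fourth moments. Suppose that $(a,b)\sim\mu$ and $(a',b')\sim\mu'$ can be coupled so that
\[
a+b=a'+b',\qquad|a-b|\le|a'-b'|,
\]
the inequality being strict with positive probability. Then $\mu\prec\mu'$.
\end{theorem}

\begin{pf}
Take a limiting cost, and consider the identity
\[
z(1-\bar z)-\bar z(1-z)=2iy.
\]
Both terms on the left have squared norm $k(1,1)$. By \eqref{mass}, the right side has squared norm $2$. So $k(1,1)\ge1/2$, and Jensen's inequality gives $k(j,j)=\int|z|^{2j}d\sigma\ge2^{-j}$. By \eqref{A1},
\[
\ell(a,b)-\ell(a+1,b-1)\ge2^{1-b}\qquad(a\ge b\ge1).
\]
Since $\ell$ is symmetric, the coupling has $\ell(a,b)\ge\ell(a',b')$. The difference is at least $2^{-a-b}$ when $|a-b|<|a'-b'|$. The mean degrees agree, so Proposition \ref{p:comp} applies.
\end{pf}

\subsection{Comparison of thresholds}

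\begin{corollary}\label{c:signs}
Let $K\ge3$ and $0<p'<p\le1/2$. For Poisson degrees, and also for regular degrees,
\[
\alpha^\pm(\text{balanced})<\alpha^\pm(p\text{-biased})<\alpha^\pm(p'\text{-biased}),
\]
where the same superscript is taken throughout.
\end{corollary}

\begin{pf}
At degree $r$, a $p$-biased variable has $|a-b|=j$ with probability proportional to $c_{r,j}\cosh(\beta j)$. Here $e^{2\beta}=(1-p)/p$, and $c_{r,j}$ does not depend on $p$. For $\beta'>\beta\ge0$, the ratio $\cosh(\beta'j)/\cosh(\beta j)$ increases strictly in $j$. So the imbalance increases stochastically with the bias, strictly if $r\ge2$. Balanced signs have the smallest possible imbalance.

Apply Theorem \ref{t:signs} and Lemma \ref{l:thr}, with $\alpha_0=0$ for Poisson degrees and $\alpha_0=1$ for regular degrees. In the latter case all degrees are at most $K$ for $\alpha<1$, so Hall's theorem gives each clause its own variable. The same conclusion holds whp at small Poisson density, where each component has at most one cycle. Thus the thresholds are positive.

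The biased thresholds are finite by the first moment, since a given assignment violates each clause with probability at least $p^K$, independently given the unsigned formula. The balanced ones are then finite by Lemma \ref{l:thr}.
\end{pf}

\section{Regular $K$-SAT}\label{s:deg}

We now vary the degrees, first with unbiased signs. For real $d>0$, the \emph{regular law} with mean $d$ is the fair law with that mean supported on $\{\lfloor d\rfloor,\lceil d\rceil\}$.

\begin{theorem}\label{t:deg}
Let $K\ge3$. Let $\mu$ be a fair law with finite fourth moment, and let $\mu'$ be the regular law with the same mean. If $\mu\ne\mu'$, then $\mu\prec\mu'$.
\end{theorem}

By \eqref{lam}, a fair type has limiting cost
\[
\ell(r)=\Lambda\Big(1-\big(\tfrac{1+z}2\big)^r-\big(\tfrac{1+\bar z}2\big)^r+x^r\Big).
\]
In a second difference the two middle terms disappear, by \eqref{A2}. Hence
\begin{equation}\label{B}
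\ell(j+2)-2\ell(j+1)+\ell(j)=B_j:=\int x^j\,d\rho.
\end{equation}
The difficulty is the sign of $B_j$ for odd $j$. We must show that $\rho$ has little mass near $z=-1$.

\subsection{Consequences of independent signs}

Put $q=2^{1-K}$, $\theta=1-q$ and $\theta'=1-2q$. A fresh clause of length $K-1$ spares one given assignment with probability $\theta$, and two with probability at least $\theta'$.

\begin{lemma}\label{l:lazy}
For a fair limiting cost, all $a,b\ge0$, and all $P,P'\in\{1,\ z-\theta,\ (z-\theta)(z-\theta')\}$,
\[
\int z^a\bar z^b\,P(z)P'(\bar z)\,d\sigma\ge0.
\]
\end{lemma}

\begin{pf}
We treat the case in which both polynomials are quadratic. The other cases use the same argument with fewer extra occurrences.

Work in the backgrounds that define the limit. Mark $S,A,B,e,f$ and four more loose occurrences $o_1,\dots,o_4$. Let $G_\nu$ be the indicator that $o_\nu$ is the only marked occurrence in its clause. For $V\subseteq\{1,2\}$, let $Y_V$ be the indicator of $E(A\cup\{o_\nu:\nu\in V\},e)$. Put
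\[
X=Y_{12}-\theta G_1Y_2-\theta'G_2Y_1+\theta\theta'G_1G_2Y_\emptyset.
\]
Define $X'$ in the same way from $B,f,o_3,o_4$.

First we show that $\E XX'/\kappa$ tends to the integral. If a term of $XX'$ contains $G_\nu$, then its two $Y$-factors do not involve $o_\nu$. By symmetry we may average $G_\nu$ over $o_\nu$ and the unmarked loose occurrences, of which there are at least $W/2$.

The fraction of these that share a clause with one of the other $O(W)$ marked occurrences is hypergeometric, with mean $O(W/M)$. By Hoeffding's inequality it is $o(1)$ except with probability $e^{-\sqrt W}$. So deleting the factors $G_\nu$ changes each term by $o(\kappa)$. What remains converges to the integral, by \eqref{lam} and \eqref{spec}.

Next we show that $\E XX'\ge0$. Condition on everything except the signs in the clauses of those $o_\nu$ with $G_\nu=1$. The clause of a true loose occurrence is satisfied whatever its signs. Thus $X$ and $X'$ depend on disjoint sets of signs, and it is enough to show that $X$ has nonnegative conditional mean.

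If $G_\nu=1$, making $o_\nu$ false adds a clause $C_\nu$, which we identify with its set of satisfying assignments. Either $C_\nu$ contains a true loose occurrence and is trivial, or it consists of $K-1$ literals with fresh signs. For a set $Z$ of assignments, let $Y(Z)$ indicate that $Z$ is nonempty and that no member of $Z$ survives making $e$ false. By following one member of $Z$, we get
\begin{equation}\label{first}
\E Y(Z\cap C_\nu)\ge\theta\,Y(Z).
\end{equation}
This settles every case except the one in which $G_1=G_2=1$ and both clauses are nontrivial.

In that case let $Z$ be the set of solutions with $S\cup A$ false, which we may assume nonempty. Put $\mathcal D(Z')=\E Y(Z'\cap C_1)-\theta Y(Z')$, which is nonnegative by \eqref{first}. The conditional mean of $X$ is $\E\,\mathcal D(Z\cap C_2)-\theta'\mathcal D(Z)$.

Choose $\omega\in Z$, surviving $e$ if that is possible. Then $Y(Z')=Y(Z)$ whenever $\omega\in Z'\subseteq Z$. Since $\Pp(\omega\in C_1)=\theta$, every such $Z'$ satisfies
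\[
\mathcal D(Z')=\Pp\big(\omega\notin C_1,\ Y(Z'\cap C_1)=1\big).
\]
For each value of $C_1$ counted in $\mathcal D(Z)$, choose $\omega'\in Z\cap C_1$. With probability at least $\theta'$, the clause $C_2$ contains both $\omega$ and $\omega'$. That value of $C_1$ is then counted in $\mathcal D(Z\cap C_2)$ as well. Hence $\E\,\mathcal D(Z\cap C_2)\ge\theta'\mathcal D(Z)$.
\end{pf}

\subsection{Convexity of the cost}

Let $d_3=15$, and let $d_K=K2^K\ln2$ for $K\ge4$. We shall see that formulas of mean degree at least $d_K$ are unsatisfiable whp. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

\begin{lemma}\label{l:conv}
There is $c_K>0$ such that every fair limiting cost has $B_j\ge c_K$ and $\int x_+^{j+1}d\rho\ge c_K$ for all integers $0\le j<d_K$.
\end{lemma}

\begin{pf}
\emph{The positive part.} Lemma \ref{l:lazy} gives $\int z^j\,d\sigma\ge\theta^j$ for all $j$. For $s\ge0$, the function $\varphi(z)=e^{s(z-1)/2}$ has nonnegative Taylor coefficients. By \eqref{A2}, the vector $\varphi\cdot(1-z)$ is orthogonal to $1-\bar z$. Therefore
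\[
\varphi(\theta)\le\int\varphi\,d\sigma
=\langle\varphi\cdot(1-z),\,2u\rangle
=2\langle1-z,\,\bar\varphi u\rangle
\le2\Big(\int|\varphi|^2d\rho\Big)^{1/2}.
\]
That is,
\begin{equation}\label{lap}
\int e^{-su}\,d\rho\ge\tfrac14e^{-sq}.
\end{equation}

Let $s\ge j\ge1$, and consider $e^{-su}-x_+^j$ for $0\le u\le2$. It vanishes at $u=0$ and is at most $e^{-s}$ for $u\ge1$. At a critical point in $(0,1)$ it equals
\begin{equation}\label{crit}
e^{-su}\,\frac{su-(s-j)}{j}.
\end{equation}
So it is everywhere at most $e^{-(s-j)-1}/j$. Take $s=j/\theta$, so that $s-j=sq$. Then \eqref{lap} and \eqref{mass} give
\begin{equation}\label{aj}
\int x_+^j\,d\rho\ge a_j:=e^{-jq/\theta}\Big(\frac14-\frac1{2ej}\Big)>0.
\end{equation}
This proves the second assertion, and the first for even $j\ge2$. Also $B_0=1/2$, and $B_1\ge\frac12-\int u\,d\sigma\ge\frac12-q$.

\emph{The negative part.} Let $j\ge3$ be odd, and put $P=(z-\theta)(z-\theta')$. For $x<0$ we have
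\[
|P|^2\ge(\theta+|x|)^2(\theta'+|x|)^2\ge16\theta\theta'x^2.
\]
On the whole disc, $|P|^2\le(q^2+2\theta u)(4q^2+2\theta'u)$. Lemma \ref{l:lazy} gives $\int x^{j-2}|P|^2d\sigma\ge0$. With \eqref{mass}, these facts imply
\begin{equation}\label{neg}
\int x_-^j\,d\rho\le\frac{\int x_+^{j-2}|P|^2d\sigma}{16\theta\theta'}
\le\frac14\max_{0\le u\le1}(1-u)^{j-2}\Big(u+\frac{q^2}{2\theta}\Big)\Big(u+\frac{2q^2}{\theta'}\Big).
\end{equation}
We estimate the maximum by the arithmetic--geometric mean inequality, in the form
\begin{equation}\label{amgm}
\tfrac14(1-u)^{j-2}(u+\beta)^2\le\frac{(1+\beta)^j}{j^2}\Big(1-\frac2j\Big)^{j-2}.
\end{equation}
It remains to check that the positive part is the larger one.

\emph{When $K\ge4$.} The last two factors in \eqref{neg} have product at most $(u+\beta)^2$, where $\beta=q^2/(4\theta)+q^2/\theta'$. Since $q\le1/8$, we have $q/\theta+\beta\le q+2.77q^2$. By \eqref{aj}--\eqref{amgm}, it suffices that
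\[
\Gamma(j):=\Big(\frac{j^2}4-\frac j{2e}\Big)e^{-j(q+2.77q^2)}>\Big(1-\frac2j\Big)^{j-2}.
\]
The right side is $1/3$ at $j=3$, and at most $0.216$ for $j\ge5$. We have $\Gamma(3)>1$. Using $d_K>44$, $d_Kq=2K\ln2$ and $Kq\le1/2$, we also have
\[
\Gamma(d_K)\ge0.24\,(K\ln2)^2\,2^{-2.77}>0.26.
\]
The function $\Gamma$ is log-concave on $[3,d_K]$, so it exceeds $0.26$ throughout.

\emph{When $K=3$.} The last two factors in \eqref{neg} have product
\[
\tfrac13\big(3u+\tfrac18\big)\big(u+\tfrac14\big)\le\tfrac43\big(u+\tfrac3{32}\big)^2.
\]
So the negative part is at most $\frac43(\frac{35}{32})^j(1-\frac2j)^{j-2}j^{-2}$. For $j\le11$ we bound the positive part by \eqref{aj}.

For $j=13$ we take $s=16$ instead. The concave function $13\ln(1-u)+16u$ is nonnegative at $0$ and at $1/3$, so $e^{-16u}\le x^{13}$ between these points. For $u\ge1/3$, the expression \eqref{crit} is at most $\frac7{39}e^{-16/3}$. Hence
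\[
\int x_+^{13}d\rho\ge\tfrac14e^{-4}-\tfrac7{78}e^{-16/3}>0.00414.
\]
Table \ref{tab} lists the resulting bounds and completes the proof.
\end{pf}

\begin{table}[ht]
\caption{Bounds on the two parts of $B_j$ for $K=3$.}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline $j$&3&5&7&9&11&13\\
\hline $\int x_+^jd\rho$ is at least&0.069&0.040&0.021&0.011&0.0059&0.00414\\
\hline $\int x_-^jd\rho$ is at most&0.065&0.019&0.010&0.007&0.0049&0.00403\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison with other degree distributions}

\noindent\emph{Proof of Theorem \ref{t:deg}.}
Let $d$ be the mean degree, and suppose first that $d<d_K$. Put $m=\lfloor d\rfloor$, and let
\[
\lambda(r)=\ell(r)-\ell(m)-(r-m)\big(\ell(m+1)-\ell(m)\big).
\]
Then $\E_\mu\ell-\E_{\mu'}\ell=\E_\mu\lambda$. By \eqref{B},
\[
\lambda(r)=\sum_{j=r}^{m-1}(j-r+1)B_j\quad(r<m),\qquad
\lambda(r)=\sum_{j=m}^{r-2}(r-1-j)B_j\quad(r>m+1).
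\]
The first sum is at least $c_K$ by Lemma \ref{l:conv}.

For the second, note that $\sum_{j=i}^{r-2}(r-1-j)x^j\ge0$ on $[-1,1]$ whenever $i$ is even. Indeed, for $x<0$ it is an alternating sum with decreasing terms. If $m$ is odd, take $i=m+1$ to get $\lambda(r)\ge B_m\ge c_K$. If $m$ is even, take $i=m$ to get $\lambda(r)\ge\int x_+^{m+1}d\rho\ge c_K$. As $\mu\ne\mu'$, the law $\mu$ has mass outside $\{m,m+1\}$. Proposition \ref{p:comp} therefore applies.

Now let $d\ge d_K$. We show that $\Phi(\n)$ is unsatisfiable whp when $\delta$ is small, so that $\mu\prec\mu'$ holds trivially. For $K\ge4$, the expected number of solutions is at most $2^{KM(1/d+\delta)}(1-2^{-K})^M$, which tends to zero.

For $K=3$ we count locally maximal solutions, as in \cite{kkks}. Delete the clauses with a repeated variable, of which there are $o(M)$ whp, and condition on the unsigned formula. In a maximal solution, each false variable supplies the only true literal of some clause.

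Given that an assignment is a solution, an occurrence has this property with probability $1/7$. These events are mutually exclusive within a clause and independent between clauses, so they are negatively associated \cite{jp}. The expected number of maximal solutions is thus at most
\[
(7/8)^{M-o(M)}\prod_v\big(2-(6/7)^{r_v}\big),
\]
where $r_v$ is the degree of $v$. The function $\ln(2-(6/7)^r)$ is concave in $r$. So the bound tends to zero for small $\delta$, provided that
\[
(7/8)^{d/3}\big(2-(6/7)^d\big)<1.
\]
For $15\le d\le16$ the left side is at most $(7/8)^5(2-(6/7)^{16})<0.99$. For $d\ge16$ it is at most $2(7/8)^{16/3}<0.99$.\hfill$\square$

\begin{corollary}\label{c:deg}
The inequalities \eqref{main} hold for every $K\ge3$.
\end{corollary}

\begin{pf}
Our unbiased Poisson ensemble differs from the usual one only in allowing repeated variables in a clause. Whp at most $\ln M$ clauses have a repetition. Above $\alpha_K$ we discard them. Below $\alpha_K$ we strengthen each to its first literal, and exchange these unit clauses for $o(M)$ proper clauses by the estimate of Lemma \ref{l:start} with $j=1$. So this ensemble has $\alpha^-=\alpha^+=\alpha_K$.

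The first inequality is now part of Corollary \ref{c:signs}. The second follows from Theorem \ref{t:deg} and Lemma \ref{l:thr}.
\end{pf}

\subsection{When the signs are exactly balanced}

Lemma \ref{l:lazy} is not available for prescribed signs. For exactly balanced variables, however, convexity of the cost is immediate.

\begin{theorem}\label{t:bal}
Let $K\ge3$. Let $a,a'$ be nonnegative integer random variables with positive means and finite fourth moments, such that $\E\psi(a')\le\E\psi(a)$ for every convex $\psi$. Let $\mu$ be the law of $(a,a)$. Let $\mu'_\varepsilon$ be the law of $(a',a')$, replaced by $(2a',0)$ independently with probability $\varepsilon$. Then $\mu\prec\mu'_\varepsilon$ for every $\varepsilon\in(0,1]$.
\end{theorem}

The replacement amounts to deleting an $\varepsilon$-fraction of the variables together with their clauses. So the less variable degree distribution is at least as easy, up to an arbitrarily small deletion.

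\medskip
\begin{pf}
By \eqref{lam} and \eqref{A2}, the second difference of $\ell(j,j)$ in $j$ is $\Lambda(|z|^{2j}(1-|z|^2)^2)\ge0$. Hence $\E\ell(a,a)\ge\E\ell(a',a')$. Also $\ell(2j,0)=0$, while $\ell(j,j)\ge1$ for $j\ge1$. The mean costs therefore differ by at least $\varepsilon\Pp(a'\ge1)$. The mean degrees agree, so Proposition \ref{p:comp} applies.
\end{pf}

\section{Connection with the tree and with survey propagation}\label{s:tree}

Equations \eqref{tele}, \eqref{lam} and \eqref{spec} combine into
\[
\ell(a,b)=\int\frac{(1-z^a)(1-\bar z^b)}{|1-z|^2}\,d\sigma(z),
\]
where the integrand is $ab$ at $z=1$. At a real point $z=F<1$, the integrand is proportional to the contradiction probability on the tree of \cite{sks}. At $z=1$ it is the weight in the $2$-SAT criterion of \cite{cfs}.

Survey propagation gives another expression for the cost, namely $-\E\ln(\Pi_a+\Pi'_b-\Pi_a\Pi'_b)$. Here $\Pi_a$ and $\Pi'_b$ are the probabilities of receiving no warning from the clauses of either sign \cite{mmz,av}. Our argument does not need this expression to be correct, and it assumes nothing about replica symmetry.

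The authors of \cite{sks} observed that their tree thresholds lie below their numerical thresholds for regular random graphs. For unbiased $3$-SAT the tree value is $4.166$. Corollary \ref{c:deg} and the value of $\alpha_3$ in \cite{av} show that this is a true lower bound: unbiased regular $3$-SAT is satisfiable whp at every density up to $4.2667$. For $K=4$, the survey propagation value $\alpha_4\approx9.93$ \cite{mmz} likewise exceeds the tree value $8.4$. It also exceeds the numerical estimate $9.86\pm0.03$ for the regular ensemble, which must therefore be too low.

In conclusion, for every $K\ge3$ and degrees with a finite fourth moment, balanced signs are strictly the hardest at given degrees. With unbiased signs, regular degrees are strictly the easiest at given density. Two cases remain open. We have not shown that $\varepsilon$ can be removed from Theorem \ref{t:bal}. That theorem also excludes odd degrees, so it does not order the balanced Poisson and balanced regular ensembles simulated in \cite{sks}.

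\end{document}
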